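\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\St}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf The Price of Straightening Flow Matching Samplers\\ at Fixed Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal path of a flow matching model does not determine its trajectories, since any field with divergence-free probability flux may be added to the velocity. We ask how rough such a correction must be if it is to straighten the sampler. For empirical rectified flow with $N$ data points in $\R^d$, $d\ge2$, we construct smooth corrections that preserve every marginal, make the trajectories $\eps$-straight, and have Lipschitz constant $\eps^{-O(\lceil\log N/\log d\rceil)}$ as $\eps\to0$. Our main result is that the factor $\log N$ in the exponent is necessary. For almost every planar dataset, and for an open set of datasets in every dimension, even the mean norm of the Jacobian must be at least $\eps^{-c_d\log N}$. For i.i.d.\ data with a continuous density, the exponent diverges with $N$ in every dimension. By contrast, it is bounded by an absolute constant when the data lie in a hyperplane, so appending one zero coordinate removes the dependence of the exponent on $N$. The lower bounds follow from a reverse H\"older inequality for nonnegative functions that are invariant along different directions and have constant sum.
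\end{abstract}

\section{Introduction}

A flow-based generative model turns noise into data by solving an ODE. Flow matching (FM) \cite{lipman,liu} prescribes the marginals of this ODE by interpolating linearly between independent noise and data, and obtains the velocity by regression. The interpolating lines are straight, but they cross, and the trajectories of the resulting sampler are curved. Common remedies, such as reflow \cite{liu}, change the coupling and therefore the marginal path.

Lim \cite{lim} studies another degree of freedom. When the target is an empirical measure, the regression velocity is one member of a class of \emph{flux-equivalent} velocities with identical marginals. He constructs explicit members of this class, observes that they can differ in trajectories, stiffness and energy, and proposes designing such corrections to control trajectory-level behavior. This raises a quantitative question: if all marginals are held fixed, how much stiffness must be paid for a given degree of straightness?

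The answer is a power law whose exponent depends on the size and affine geometry of the dataset. In a nearly straight sampler, the particles heading to the $N$ data points form $N$ streams. These must pass through one another without colliding while filling space with the prescribed density. They can do so by forming thin lanes, but one system of parallel lanes separates only $d$ streams in general position. A knockout tournament of lanes inside lanes separates all of them in $\log_dN$ rounds, and each round costs a power of $\eps$. We prove that for typical planar data, and for suitable data in every dimension, no sampler does better in order of $N$.

The paper establishes the following.
\begin{itemize}
\item Every dataset can be $\eps$-straightened at fixed marginals with Lipschitz constant $\eps^{-O(\lceil\log_dN\rceil)}$. The exponent is $O(1)$ for data in a hyperplane (Theorem~\ref{thm:upper}).
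\item The optimal exponent has order $\log N$ for almost every planar dataset, and for the worst dataset in each fixed dimension (Theorem~\ref{thm:lower} and Corollary~\ref{cor:order}).
\item For i.i.d.\ data in any dimension $d\ge2$, it is eventually at least $c_d\log\log N$ (Theorem~\ref{thm:iid}).
\end{itemize}

We write $\gamma$ for the standard Gaussian density on $\R^d$ and $[N]=\{1,\dots,N\}$. Constants $c_d,C_d$ depend only on $d$. Earlier work is discussed in Appendix~\ref{app:related}, and Appendix~\ref{app:proofs} contains all proofs.

\section{Empirical Flow Matching and Flux-Equivalent Samplers}

Fix $d\ge2$ and a dataset $\D=\{x_1,\dots,x_N\}\subset\R^d$ of $N\ge2$ distinct points.

\noindent{\bf Empirical rectified flow.} For $t\in[0,1)$, let $p_t^i$ be the density of $\mathcal N(tx_i,(1-t)^2I_d)$. The empirical marginal path and the minimizer of the empirical FM objective are
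\[
\hat p_t=\frac1N\sum_ip_t^i,\qquad
\hat v_t(z)=\sum_i\frac{p_t^i(z)}{N\hat p_t(z)}\,\frac{x_i-z}{1-t}.
\]
A smooth field $r$ on $[0,1)\times\R^d$ is an \emph{admissible correction} if it is flux-null, meaning $\nabla\cdot(\hat p_tr_t)=0$, and if $u=\hat v+r$ generates a flow of diffeomorphisms of $\R^d$ on $[0,1)$. The solution of $\dot X_t=u_t(X_t)$ with $X_0\sim\gamma$ then has law $\hat p_t$ at every time.

\noindent{\bf Straightness and stiffness.} We use the straightness functional of \cite{liu},
\[
\St(r)=\E\min_{V\in\R^d}\int_0^1|\dot X_t-V|^2\,dt .
\]
When it is finite, $X_1=\lim_{t\to1}X_t$ exists almost surely and is uniform on $\D$, and the minimizer is $V=X_1-X_0$. We call the sampler \emph{$\eps$-straight} if $\St(r)\le\eps^2$. We measure stiffness in a weak and a strong sense:
\[
J(r)=\int_0^1\!\!\int\|\nabla r_t\|\,\hat p_t\,dz\,dt
\ \le\ \Lip(r)=\sup_{t,z}\|\nabla r_t(z)\|.
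\]
Let $J_\eps$ and $L_\eps$ be the infima of $J(r)$ and $\Lip(r)$ over admissible $r$ with $\St(r)\le\eps^2$. The \emph{straightening exponents} of the dataset are
\[
\kappa_-(\D)=\liminf_{\eps\to0}\frac{\log J_\eps}{\log(1/\eps)}
\ \le\
\kappa_+(\D)=\limsup_{\eps\to0}\frac{\log L_\eps}{\log(1/\eps)}.
\]
We bound $\kappa_-$ from below and $\kappa_+$ from above. Our results therefore apply to every $L^p(dt\,\hat p_t)$ norm of the Jacobian, $1\le p\le\infty$.

\noindent{\bf Streams.} Put $s=t/(1-t)$, $y=z/(1-t)$ and $Y_s=X_t/(1-t)$. Then $Y_s'=b(s,Y_s)$ with $b(s,y)=z+(1-t)u_t(z)$, and $Y_s$ has density
\[
\rho=\sum_i\rho_i,\qquad \rho_i(s,y)=\frac1N\gamma(y-sx_i).
\]
Thus the marginal path is a sum of $N$ streams, the $i$th of which is constant along the space-time direction $e_i=(1,x_i)\in\R^{d+1}$. The uncorrected sampler has velocity $\hat b=\sum_i\rho_ix_i/\rho$, and
\begin{equation}\label{eq:jac}
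\nabla_zr=(1+s)^2\,\nabla_y(b-\hat b).
\end{equation}

\begin{proposition}[Straightness in stream coordinates]\label{prop:coord}
For every trajectory, every $x\in\R^d$ and every $S>0$,
\begin{equation}\label{eq:iso}
\int_0^{S/(1+S)}|\dot X_t-(x-X_0)|^2\,dt\le\int_0^S|Y_s'-x|^2\,ds .
\end{equation}
If $\St(r)<\infty$, then $\St(r)=\E\int_0^\infty|Y'_s-X_1|^2\,ds$.
\end{proposition}

\section{The Trade-Off Between Straightness and Stiffness}

\subsection{Upper Bounds}

\begin{theorem}[Straightening at polynomial cost]\label{thm:upper}
Suppose that $\D$ is covered by $H$ affine hyperplanes, and let $k=1+\lceil\log_dH\rceil$. For all sufficiently small $\eps$, there is an admissible correction $r$, compactly supported in $[0,1)\times\R^d$, with
\[
\St(r)\le\eps^2,\qquad \Lip(r)\le\eps^{-330k}.
\]
\end{theorem}

Any $d$ points lie in a hyperplane, so $\kappa_+(\D)\le330\lceil\log_dN\rceil$ for every dataset. If a zero coordinate is appended to the data, with the source extended by one Gaussian coordinate, then $H=1$ and $\kappa_+\le330$ for every $N$.

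\subsection{Lower Bounds}

A planar dataset is \emph{generic} if its $2N$ coordinates are algebraically independent over $\mathbb Q$. Lebesgue-almost every planar dataset is generic. A set of $n$ points in $\R^d$ is \emph{lacunary} if, after relabeling and an invertible affine map,
\[
x_j\in\prod_{a=1}^d\bigl(2^{ja},\,2^{ja+1}\bigr),\qquad j=1,\dots,n.
\]
This is an open condition, and every ball contains lacunary sets of every size.

\begin{theorem}[The cost grows with the dataset]\label{thm:lower}
There are an absolute constant $c>0$ and constants $c_d>0$ such that:
\begin{itemize}
\item[(a)] $\kappa_-(\D)\ge1$ for every dataset;
\item[(b)] $\kappa_-(\D)\ge c\log N$ for every generic planar dataset;
\item[(c)] $\kappa_-(\D)\ge c_d\log N$ for every lacunary dataset in $\R^d$.
\end{itemize}
\end{theorem}

Combining the two theorems gives the order of the exponent.

\begin{corollary}\label{cor:order}
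With absolute constants $c,C>0$, almost every planar dataset of size $N$ satisfies
\[
c\log N\le\kappa_-(\D)\le\kappa_+(\D)\le C\log N .
\]
For every $d\ge2$, the supremum of either exponent over datasets of size $N$ in $\R^d$ lies between $c_d\log N$ and $330\lceil\log_dN\rceil$.
\end{corollary}

The obstruction is local: one well-isolated lacunary cluster is enough. Random datasets contain such clusters.

\begin{theorem}[Sampled data]\label{thm:iid}
Let $x_1,x_2,\dots$ be i.i.d.\ with a density on $\R^d$ that is bounded between positive constants on some ball. Almost surely, for all large $N$,
\[
\kappa_-(\{x_1,\dots,x_N\})\ge c_d\log\log N .
\]
\end{theorem}

\subsection{Why Many Scales Are Needed}

Consider a sequence of $\eps$-straight samplers with $\eps\to0$. Let $\chi_i(s,y)$ be the indicator that the trajectory through $(s,y)$ ends at $x_i$. Then $\sum_i\chi_i=1$ almost everywhere. Since $\chi_i$ is transported by the flow, Proposition~\ref{prop:coord} gives
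\begin{equation}\label{eq:chi}
\partial_s(\chi_i\rho)+\nabla_y\cdot(\chi_i\rho\,b)=0,\qquad
\sum_i\iint\chi_i\rho\,|b-x_i|^2\,dy\,ds\le\eps^2 .
\end{equation}
At scales much larger than $\eps$, the destinations must be completely mixed.

\begin{proposition}[Mixing above scale $\eps$]\label{prop:mix}
Let $\psi_\eps(s,y)$ be uniformly bounded and supported in a fixed compact set, with $\eps\sup_s\Lip(\psi_\eps(s,\cdot))\to0$. Then $\iint\psi_\eps\,(\chi_i\rho-\rho_i)\to0$ for every $i$.
\end{proposition}

At scales much smaller than $1/J(r)$, the destinations must instead be separated, because the velocity reveals the destination. The next result limits how quickly one can pass from mixed to separated. Let $E_\ell$ denote averaging over the dyadic cubes of side $\ell$ in $\R^{d+1}$.

\begin{proposition}[Reverse H\"older inequality]\label{prop:rh}
Let $A\subset[N]$. Consider sequences of nonnegative functions $m_i$, $i\in A$, on $\R^{d+1}$, uniformly bounded and supported in a fixed compact set. Suppose that $\ell_0\|e_i\cdot\nabla m_i\|_2\to0$ for all $i\in A$, where $\ell_0\to0$. Assume that either
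\begin{itemize}
\item[(L)] $\{x_i:i\in A\}$ is lacunary, or
\item[(G)] $\{x_i:i\in A\}$ is planar and generic, and $\sum_im_i$ is uniformly Lipschitz.
\end{itemize}
Then there are dyadic scales $\ell\to0$ with $\ell/\ell_0\to\infty$ such that
\[
\sum_i\|m_i\|_2^2\le C_*\Bigl(\sum_i\|E_\ell m_i\|_2^2+\Bigl\|(1-E_\ell)\sum_im_i\Bigr\|_2^2\Bigr)+o(1),
\]
where $C_*\ge1$ depends only on $d$.
\end{proposition}

The important feature is that $C_*$ does not depend on $N$. Smooth $\chi_i\rho$ at scale $\lambda$ to obtain $m_i$. By \eqref{eq:chi}, $m_i$ is nearly invariant along $e_i$ over lengths much smaller than $\lambda/\eps$. Hence $\sum_i\|m_i\|_2^2$ grows by at most a constant factor each time the scale is reduced by a factor of almost $1/\eps$. To pass from mixed to separated it must grow by a factor of order $N$, which takes order $\log N$ such reductions.

\section{Conclusion}

Flux-null corrections can straighten empirical rectified flow to any accuracy, and the stiffness they require is a power of that accuracy. The exponent is bounded when the data leave one direction unused. It has order $\log N$ for typical planar data and for the worst data in every fixed dimension. In particular, no power law with a fixed exponent holds for all datasets.

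{\bf Limitations.} Our statements concern $\eps\to0$ with the dataset fixed, and the range of $\eps$ in which they apply depends on the dataset. We have not optimized the constant $330$, nor determined the dependence of the exponent on $d$. For i.i.d.\ data in dimension $d\ge3$, a gap between $\log\log N$ and $\log N$ remains. Finally, we measure the straightness of exact trajectories and make no claim about a particular numerical solver or network class.

\appendix
\section*{Appendix}
Appendix~\ref{app:related} places the results in context and credits the tools we borrow. Appendix~\ref{app:proofs} gives the proofs.

\section{Related Work}\label{app:related}

\noindent{\bf Gauge freedom.} Marginal-preserving remainders were studied for diffusion models in \cite{hp} and for empirical FM in \cite{lim}, whose setting we use. Obzherin and Khrulkov \cite{ok} study how such corrections change the output of a finite-step solver. Our question is an extremal problem over the entire flux class.

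\noindent{\bf Straightness.} The acceleration of the regression velocity is governed by the conditional covariance of the interpolant's velocity; see \cite{lox} and its references. Tsimpos, Sharp and Marzouk \cite{tsm} give constructions and obstructions for processes with independent endpoints whose regression flow is exactly straight. Zhang and Zheng \cite[Theorem 2]{zz} show that for a discrete target the marginals of a linear interpolant determine the coupling. Proposition~\ref{prop:mix} is a quantitative version of that fact. We know of no earlier lower bound on the stiffness of nearly straight flux-equivalent samplers.

\noindent{\bf Fluids and microstructure.} The closest predecessor of Theorem~\ref{thm:upper} is Shnirelman's approximation of generalized incompressible flows by smooth ones in dimension at least three \cite{shn}. Our construction uses localized plane waves from convex integration \cite{ds}, and realizes permutations by exchanging small cubes, as in \cite{shn,bg}. The principle that nested lamination governs scaling exponents comes from models of phase transitions \cite{km,rt}.

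\noindent{\bf Harmonic analysis.} The multipliers in Lemma~\ref{lem:lp} follow Nagel, Stein and Wainger \cite{nsw}. Lemma~\ref{lem:triple} combines a profile decomposition in the style of \cite{gerard} with a counting argument of the kind used for $\Lambda(4)$ sets \cite{rudin}. The fourth-moment step in Lemma~\ref{lem:local} is modeled on Rosenthal's inequality.

\section{Proof of Theoretical Results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:coord}}

Let $D_s=Y_s-Y_0-sx$, so that $X_t-(1-t)X_0-tx=D_s/(1+s)$. Since $ds/dt=(1+s)^2$, the left side of \eqref{eq:iso} equals
\[
\int_0^S\Bigl|D_s'-\frac{D_s}{1+s}\Bigr|^2ds=\int_0^S|D_s'|^2\,ds-\frac{|D_S|^2}{1+S}.
\]
This proves \eqref{eq:iso}. For $x=X_1$, Cauchy--Schwarz bounds $|D_S|^2/(1+S)$ by $\int_{S/(1+S)}^1|\dot X_t-(X_1-X_0)|^2dt$, which tends to zero as $S\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

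We first record how to rearrange colors inside a cube.

\begin{lemma}\label{lem:sort}
Divide $[0,1]^d$ into $n^d$ equal cubes, called tokens. Take two colorings of the tokens with the same number of tokens of each color, and suppose that one color has volume at least $1-\theta$. For $\beta\in(0,1/4)$ there is a smooth, time-dependent, divergence-free field, compactly supported in $(0,1)\times(0,1)^d$, with these properties. Its speed is at most $C_d$, and its spatial Lipschitz constant is at most $C_dn/\beta$. At each time its support has volume at most $2\theta$. Its time-one map carries the first coloring to the second outside a set of volume $2d\beta$.
\end{lemma}

\begin{proof}
Every permutation of $\{1,\dots,n\}^d$ is a product of at most $(2d-1)n$ rounds of disjoint transpositions of neighbors. Indeed, the routing number of a path with $n$ vertices is at most $n$, and $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$ \cite{acg}. Apply this to a permutation matching the colorings, and omit every exchange of two tokens of equal color. The colors evolve as before, and each round involves volume at most $2\theta$.

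To realize one exchange, rescale so that the two tokens fill $[-1,1]\times[-\frac12,\frac12]^{d-1}$. The core of a token consists of its points at distance at least $\beta$ from its boundary. Let $U(y)=(y_1^{2m}+(2y_2)^{2m})^{1/2m}$ with $m=\lceil1/\beta\rceil$. The cores lie in $\{\beta\le U\le1-\beta/2\}$. By homogeneity, all orbits of the planar field $\nabla^\perp(U^2)$ have the same period, the area of $\{U\le1\}$. By symmetry, half a period sends $(y_1,y_2)$ to $(-y_1,-y_2)$ and so exchanges the cores. Multiply the field by cutoffs in $U$ and in $y_3,\dots,y_d$ that equal one on the cores. This gives a smooth divergence-free field, supported inside the union of the two tokens, with speed $O(1)$ and Lipschitz constant $O(1/\beta)$. Scale back and give each round time of order $1/n$, with a smooth start and stop.
\end{proof}

In the rest of this subsection $\eps$ is small, and constants may depend on $\D$ and $d$ but not on $\eps$. Put
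\[
S=\eps^{-2},\qquad\eta=\eps^4,\qquad B=(1+\max_i|x_i|)S,\qquad\Omega=[0,S]\times[-B,B]^d .
\]
For $s\le S$, the mass of $\rho(s,\cdot)$ outside $[-B+1,B-1]^d$ is smaller than every power of $\eps$. We absorb it into the error terms. Pointwise estimates are asserted for $s\le S$ and $|y|_\infty\le B+1$.

\noindent{\bf Step 1: forming lanes.} A \emph{splitting of roughness $\Lambda$} consists of smooth densities $\sigma_i>0$ and velocities $u_i$, equal to $\rho_i$ and $x_i$ outside a compact subset of the interior of $\Omega$, such that
\begin{gather*}
\sum_i\sigma_i=\rho,\qquad\partial_s\sigma_i+\nabla_y\cdot(\sigma_iu_i)=0,\qquad|u_i-x_i|\le C\eta,\\
|\nabla_{s,y}^m\sigma_i|\le C\Lambda^m\sigma_i,\qquad|\nabla_{s,y}^mu_i|\le C\Lambda^m\qquad(1\le m\le3).
\end{gather*}
The pairs $(\rho_i,x_i)$ form a splitting of roughness $S$. Let $\mathcal I_m$ be the integral over $[0,S]\times\R^d$ of $\rho$ minus the sum of the $m$ pointwise largest $\sigma_i$. We construct a splitting with
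\begin{equation}\label{eq:split}
\mathcal I_1\le C\eta S=C\eps^2,\qquad\Lambda=S\eta^{-10k}.
\end{equation}

Given a splitting of roughness $\Lambda$, consider the space-time grid cells of side $h=\eta^3/\Lambda$ contained in $\Omega$. In one cell, let $\bar\sigma_i,\bar u_i$ be the values at its center. Let $0\le\zeta\le1$ be compactly supported inside the cell and equal to one on all but a fraction $O(\eta)$ of it, with $|\nabla^m\zeta|\le C(\eta h)^{-m}$. Suppose that $G\subset[N]$ is a group of indices for which the $\bar u_i$ lie in a hyperplane. Thus $\nu\cdot\bar u_i=\omega$ for all $i\in G$, with $|\nu|=1$.

Divide $\R/\mathbb Z$ into arcs of lengths $q_i=\bar\sigma_i/\sum_{j\in G}\bar\sigma_j$. Let $\beta_i$ be the indicator of the $i$th arc, mollified at scale $\eta$, and put
\[
\alpha_i=\eta+(1-\eta)\beta_i/q_i,\qquad A_i(\theta)=\int_0^\theta(\alpha_i-1).
\]
Then $A_i$ is periodic, $|A_i|\le1$, $\sum_{i\in G}\bar\sigma_iA_i=0$, and $|\alpha_i^{(m)}|\le C\eta^{-1-m}$. With $\lambda=\eta^4h$, define for $i\in G$
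\begin{gather*}
F_i=\lambda\bar\sigma_i\,\zeta\,A_i\bigl((\nu\cdot y-\omega s)/\lambda\bigr),\qquad
\sigma_i^+=\sigma_i+\nu\cdot\nabla_yF_i,\\
\sigma_i^+u_i^+=\sigma_iu_i+\bar u_i\,(\nu\cdot\nabla_yF_i)-\nu\,(\partial_s+\bar u_i\cdot\nabla_y)F_i .
\end{gather*}
Each continuity equation is preserved exactly. So is the total density, because $\sum_{i\in G}F_i=0$. The operator $\partial_s+\bar u_i\cdot\nabla_y$ annihilates the phase, and $\lambda|\nabla\zeta|\le C\eta^3$. Hence
\[
\sigma_i^+=\bar\sigma_i\bigl(1-\zeta+\zeta\alpha_i+O(\eta^3)\bigr)\ge\tfrac12\eta\bar\sigma_i,\qquad
\sigma_i^+(u_i^+-\bar u_i)=O(\eta^3\bar\sigma_i),
\]
and $u_i^+=\bar u_i+O(\eta^2)$. For $1\le m\le3$, the $m$th derivatives of $\sigma_i^+$ and $\sigma_i^+u_i^+$ are at most $C\bar\sigma_i\eta^{-1}(\eta\lambda)^{-m}\le C(\eta^{-10}\Lambda)^m\sigma_i^+$. Applying this operation to disjoint groups in every cell therefore gives a splitting of roughness $\eta^{-10}\Lambda$. On all but a fraction $O(\eta)$ of a cell, one member of each group carries a fraction $1-O(\eta)$ of that group's density.

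In the first round $u_i=x_i$, and we group the indices by the $H$ hyperplanes. This gives $\mathcal I_H\le C\eta S$. In each later round, given a bound on $\mathcal I_m$, take in each cell the $m$ indices with largest $\bar\sigma_i$. Divide them into $\lceil m/d\rceil$ groups of size at most $d$. Any $d$ velocities lie in a hyperplane, so the operation applies and gives $\mathcal I^+_{\lceil m/d\rceil}\le\mathcal I_m+C\eta S$. After $k$ rounds we have \eqref{eq:split}.

\noindent{\bf Step 2: keeping each particle in its stream.} Put $c_i=\sigma_i/\rho$ and $b_*=\sum_ic_iu_i$. The field $b_*$ is bounded and transports $\rho$, and
\begin{equation}\label{eq:bstar}
\sum_i\int_0^S\!\!\int\sigma_i|b_*-x_i|^2\le C\mathcal I_1+C\eta^2S\le C\eps^2 .
\end{equation}
Its trajectories may switch streams where the $\sigma_i$ overlap. We prevent this by local sorting.

Divide $[0,S]$ into steps of equal length $\tau\asymp\eta/\Lambda$, and consider a step $[s_0,s_0+\tau]$. Let $\Psi_s$ be the flow of $b_*$ from time $s_0$, so $D\Psi_s=I+O(\eta)$ and $D^2\Psi_s=O(\Lambda)$. Write $\varrho=\rho(s_0,\cdot)$, $c^0=c(s_0,\cdot)$ and $c'=c(s_0+\tau,\Psi_{s_0+\tau}(\cdot))$. Pulling back the continuity equations by $\Psi_s$ gives
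\[
\varrho\,(c_i'-c_i^0)=-\nabla\cdot G_i,\qquad
G_i=\varrho\int_{s_0}^{s_0+\tau}(D\Psi_s)^{-1}\bigl[c_i(u_i-b_*)\bigr](s,\Psi_s)\,ds .
\]
Here $\sum_iG_i=0$, $|G_i|\le C\tau\varrho c_i^0$ and $c_i'=(1+O(\eta))c_i^0$.

Take the $2^d$ half-step translates of a spatial grid of side $K\tau$, where $K$ is a large constant. Choose a partition of unity $\zeta_1,\dots,\zeta_{2^d}$, smooth at scale $K\tau$, such that $\zeta_m$ vanishes on the faces of the $m$th grid. With $Z_m=\zeta_1+\dots+\zeta_m$, set
\[
c_i^m=c_i^0-\varrho^{-1}\nabla\cdot(Z_mG_i)=(1-Z_m)c_i^0+Z_mc_i'-\varrho^{-1}\nabla Z_m\cdot G_i .
\]
For large $K$ we have $c_i^0/2\le c_i^m\le2c_i^0$. Moreover $\sum_ic_i^m=1$, $\Lip(c^m)\le C/\tau$ and $c^{2^d}=c'$. On every cube $Q$ of the $m$th grid, $\int_Qc_i^m\varrho=\int_Qc_i^{m-1}\varrho$.

We turn a field of proportions into a coloring as follows. Divide space into cubes of side $\tau^3$, and cut each into $N$ parallel slabs whose volumes follow the proportions at its center. Color $c^m$ in this way for $m<2^d$. For $m=2^d$, use the coloring of $c(s_0+\tau,\cdot)$ pulled back by $\Psi_{s_0+\tau}$. In each case, the $\varrho$-mass of color $i$ in a cube $Q$ of side $K\tau$ is $\int_Qc_i^m\varrho+O(\tau^2)\int_Q\varrho$.

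For $m=1,\dots,2^d$ in turn, each during time $2^{-d}\tau$, we act in all cubes $Q\subset[-B,B]^d$ of the $m$th grid. The Knothe--Rosenblatt map sends the normalized restriction of $\varrho$ to $Q$ onto Lebesgue measure on $[0,1]^d$. After rescaling $Q$ to unit size, this map and its inverse are bounded in $C^2$, since the rescaled density is bounded below and bounded in $C^3$. In these coordinates use $n^d$ tokens, with $n=\lceil\tau^{-4}\rceil$. They have diameter of order $\tau^5$ in the original coordinates. All but a fraction $O(\tau^2)$ of them are therefore monochromatic in both colorings $m-1$ and $m$. After recoloring a fraction $O(\tau^2)$, we have two token colorings with equal color counts. Apply Lemma~\ref{lem:sort} with $\beta=\tau^2$ and
\[
\theta\le C\inf_Q\bigl(1-\max_ic_i^0\bigr)+C\tau^2 .
\]
The result is a $\varrho$-preserving isotopy $\Gamma_s$ whose generating field has speed $O(1)$ and Lipschitz constant $O(\tau^{-7})$. It carries coloring $0$ to coloring $2^d$ outside a set of mass $O(\tau^2)$.

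Let $b$ generate $\Psi_s\circ\Gamma_s$ on each step, and let $b=\hat b$ for $s\ge S$. Then $b$ is smooth and bounded, it transports $\rho$, and $b-\hat b$ has compact support. The bound on $\theta$ and the bounds on $\Psi_s$ give
\begin{equation}\label{eq:b}
\int_0^S\!\!\int\rho\,|b-b_*|^2\le C\mathcal I_1+CS\tau^2\le C\eps^2,\qquad
\|\nabla_y(b-\hat b)\|_\infty\le C\tau^{-7}.
\end{equation}

\noindent{\bf Step 3: straightness.} Let $I$ be the color of $Y_0$. With probability $1-O(S\tau)=1-O(\eta)$, the particle has color $I$ at the start of every step. During a step it moves by $O(\tau)$. Over such distances $b_*$ changes by $O(\eta)$, and each $\sigma_i$ changes by a factor $1+O(\eta)$. Thus for every $s\le S$,
\[
\E|b_*(s,Y_s)-x_I|^2\le\sum_i\int\sigma_i|b_*-x_i|^2\,dy+C\eta .
\]
With \eqref{eq:bstar} and \eqref{eq:b}, this yields $\E\int_0^S|Y_s'-x_I|^2ds\le C\eps^2$.

Take $V=x_I-X_0$ in the definition of $\St$. By \eqref{eq:iso}, times $t\le S/(1+S)$ contribute $O(\eps^2)$. On the remaining interval, of length at most $\eps^2$, the velocity is $\hat v$, and Jensen's inequality gives $\int|\hat v_t|^2\hat p_t\le d+\max_i|x_i|^2$. Hence $\St(r)\le C\eps^2$. Finally $\tau^{-1}\asymp\eps^{-6-40k}$, so \eqref{eq:jac} gives $\Lip(r)\le C\eps^{-46-280k}$. Since $46+280k<330k$, replacing $\eps$ by a small constant multiple completes the proof. \qed

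\subsection{Proof of Proposition~\ref{prop:mix}}

Let $f_j=(\chi_j(0,\cdot)-1/N)\gamma$, so $|f_j|\le\gamma$, and write $T_vf=f(\cdot-v)$. Proposition~\ref{prop:coord} gives
\begin{equation}\label{eq:line}
\E|Y_s-Y_0-sX_1|\le\sqrt s\,\eps .
\end{equation}
The laws of $Y_0+sX_1$ and $Y_s$ differ by $\sum_jT_{sx_j}f_j$. Fix $i$ and put $G(s)=\sum_jT_{s(x_j-x_i)}f_j$. Then $|\int\psi\,G(s)|\le\sqrt s\,\eps\Lip(\psi)$ for bounded Lipschitz $\psi$.

For $R>1$ and $A\subset[N]\setminus\{i\}$, let $v_A=\sum_{j\in A}R^j(x_j-x_i)$ and $s_A=\sum_{j\notin A\cup\{i\}}R^j$. Expanding products gives
\[
\sum_A(-1)^{|A|}T_{v_A}G(s_A)
=\sum_l\prod_{j\ne i}\bigl(T_{R^j(x_l-x_i)}-T_{R^j(x_j-x_i)}\bigr)f_l
=\sum_A(-1)^{|A|}T_{v_A}f_i,
\]
because the product vanishes for $l\ne i$. For nonempty $A$ we have $|v_A|\to\infty$ as $R\to\infty$. So, uniformly over $|\psi|\le1$ supported in a fixed ball,
\[
\Bigl|\int\psi f_i\Bigr|\le C_R\,\eps\Lip(\psi)+o_{R\to\infty}(1).
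\]
By \eqref{eq:line}, $\int\psi\,(\chi_i\rho-\rho_i)(s,\cdot)$ differs from $\int\psi(\cdot+sx_i)f_i$ by at most $\sqrt s\,\eps\Lip(\psi)$. Apply this to $\psi_\eps(s,\cdot)$ and integrate in $s$. Let $\eps\to0$ and then $R\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:rh}}

We first work with uniformly bounded sequences of functions on $Q_0=[0,1]^{d+1}$. We suppress the sequence index and pass to subsequences so that all limits below exist. Write
\[
\av\varphi=\lim\int_{Q_0}\varphi,\qquad|\varphi|_p=\av{|\varphi|^p}^{1/p},\qquad\tilde\varphi=\varphi-\av\varphi .
\]
A sequence is \emph{$j$-invariant} if it differs by $o(1)$ in $L^2(Q_0)$ from uniformly bounded functions that are constant along $e_j$. It is \emph{$(i,j)$-invariant} if those functions can be taken constant along both $e_i$ and $e_j$. It is \emph{homogeneous} if $\Phi(\varphi)$ converges weakly to a constant for every continuous $\Phi$. All three properties are preserved by composition with continuous functions. Indices range over $A$.

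\begin{lemma}[Lacunary directions]\label{lem:lp}
Suppose that the $x_j$ are lacunary, and let $\varphi_j$ be $j$-invariant and homogeneous. For $p=2,4$,
\[
\Bigl|\sum_j\tilde\varphi_j\Bigr|_p\le C_d\Bigl|\Bigl(\sum_j\tilde\varphi_j^2\Bigr)^{1/2}\Bigr|_p .
\]
\end{lemma}

\begin{proof}
We construct Fourier multipliers $M_j$, equal to one on a conic neighborhood of $e_j^\perp\setminus\{0\}$, such that for $1<p<\infty$
\begin{equation}\label{eq:sq}
\Bigl\|\sum_jM_jF_j\Bigr\|_p\le C_{d,p}\Bigl\|\Bigl(\sum_j|F_j|^2\Bigr)^{1/2}\Bigr\|_p\quad\text{on }\R^{d+1}.
\end{equation}
An affine map of the data acts linearly on the $e_j$, and \eqref{eq:sq} is invariant under linear changes of variables. So we may assume that the $a$th coordinate of $e_j$ lies in $[2^{ja},2^{ja+1}]$ for $a=0,\dots,d$.

Let $D_j=\operatorname{diag}(e_j)$ and $M_j(\xi)=\psi(e_j\cdot\xi/|D_j\xi|)$. Here $\psi$ is smooth and even, equals one near zero, and is supported in $\{|t|\le1/(2\sqrt{d+1})\}$. On the support of $M_j$, the sum of the coordinates of $D_j\xi$ has modulus at most half that of the largest coordinate. The two largest moduli therefore have ratio at most $2d$. For fixed $\xi\ne0$ and a fixed pair of coordinates, lacunarity permits this for at most $C_d$ values of $j$. Hence the supports have overlap at most $C_d$.

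Each $M_j$ is one fixed smooth function, homogeneous of degree zero, composed with a diagonal dilation. Thus $|\xi^\alpha\partial^\alpha\sum_j\pm M_j|\le C_d$ for all $\alpha\in\{0,1\}^{d+1}$ and all signs. By the Marcinkiewicz theorem \cite[Ch.~IV, \S6]{stein}, these bounds imply that $\sum_j\pm M_j$ is an $L^p$ multiplier with norm at most $C_{d,p}$ for every $1<p<\infty$. Khintchine's inequality and duality give \eqref{eq:sq}.

Take $F_j=\tilde\varphi_j\mathbf 1_{Q_0}$. It converges weakly to zero, so $\widehat F_j\to0$ locally in $L^2$. Invariance gives $\limsup\|F_j(\cdot+\sigma e_j)-F_j\|_2^2=O(|\sigma|)$. Averaging over $|\sigma|\le2/K$ and using Plancherel, the energy of $F_j$ on $\{|e_j\cdot\xi|>K\}$ is $O(1/K)+o(1)$. On $\{|e_j\cdot\xi|\le K\}$ we have $M_j=1$ outside a bounded set. Hence $M_jF_j-F_j\to0$ in $L^2$. It is bounded in $L^8$, so it also tends to zero in $L^4$. The lemma now follows from \eqref{eq:sq}.
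\end{proof}

\begin{lemma}[Generic planar directions]\label{lem:triple}
Suppose that the $x_j$ are planar and generic, and fix $i$. For $j\ne i$ and $a=1,2,3$, let $\varphi_j^a$ be $(i,j)$-invariant and homogeneous, with $\av{\varphi_j^a}=0$. Then $\av{\varphi_j^1\varphi_k^2}=0$ for $j\ne k$, and, with an absolute constant $C$,
\[
\Bigl|\sum_{j,k,l\ \mathrm{distinct}}\av{\varphi_j^1\varphi_k^2\varphi_l^3}\Bigr|
\le C\prod_{a=1}^3\Bigl(\sum_j|\varphi_j^a|_2^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\nu_j=(1,t_j)$ be orthogonal to $x_j-x_i$. The numbers $t_j$, $j\ne i$, are algebraically independent. Up to $o(1)$ in $L^2$, each $\varphi_j^a$ is a bounded function of the single variable $\nu_j\cdot(y-sx_i)$. Regard it as a function on the range of that variable, extended by zero to $\R$. It converges weakly to zero, and on that range its square converges weakly to the constant $|\varphi_j^a|_2^2$. Two different variables are linearly independent, and a tensor product of bounded weakly null sequences is weakly null. This proves the first assertion.

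\emph{Counting resonances.} Let $\mathcal V$ be the vector space of real sequences modulo bounded sequences. A mode is a pair $(j,\alpha)$ with $\alpha\in\mathcal V\setminus\{0\}$. Modes $\mathsf x=(j,\alpha)$, $\mathsf y=(k,\beta)$ and $\mathsf z=(l,\omega)$ \emph{resonate} if $j,k,l$ are distinct and $\alpha\nu_j+\beta\nu_k+\omega\nu_l=0$. Equivalently,
\[
\alpha=\frac{t_k-t_l}{t_j-t_k}\,\omega,\qquad\beta=\frac{t_l-t_j}{t_j-t_k}\,\omega .
\]
We claim that nonnegative finitely supported functions on modes satisfy
\begin{equation}\label{eq:res}
\sum_{\text{resonant}}f_1(\mathsf x)f_2(\mathsf y)f_3(\mathsf z)\le C\|f_1\|_{\ell^2}\|f_2\|_{\ell^2}\|f_3\|_{\ell^2}.
\end{equation}
By normalizing and taking the maximum, we may assume $f_1=f_2=f_3=f$. By Cauchy--Schwarz in $\mathsf z$, it suffices to show that
\[
\sum f(\mathsf x)f(\mathsf y)f(\mathsf x')f(\mathsf y')\le C\|f\|_{\ell^2}^4,
\]
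where the sum runs over pairs of resonant triples $(\mathsf x,\mathsf y,\mathsf z)$, $(\mathsf x',\mathsf y',\mathsf z)$. Exchanging $\mathsf x'$ and $\mathsf y'$ if necessary, at the cost of a factor two, we may assume $j'\ne k$ and $k'\ne j$. Now
\[
\alpha=\frac{(t_k-t_l)(t_{j'}-t_{k'})}{(t_j-t_k)(t_l-t_{j'})}\,\beta' .
\]
The pair $(\mathsf x,\mathsf y')$ determines this real ratio. By algebraic independence, it determines the corresponding rational function, and hence its irreducible factors. A cancellation occurs only when $(j',k')=(j,k)$, and then $l$ still appears in the remaining factors. So $k,j',l$ belong to a set of at most ten indices determined by $(\mathsf x,\mathsf y')$, and these indices determine $\mathsf z,\mathsf y,\mathsf x'$. Each pair $(\mathsf x,\mathsf y')$ thus occurs at most $10^3$ times, and by symmetry so does each pair $(\mathsf x',\mathsf y)$. Bounding the summand by $\frac12f(\mathsf x)^2f(\mathsf y')^2+\frac12f(\mathsf x')^2f(\mathsf y)^2$ proves \eqref{eq:res}.

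\emph{Extracting modes.} Fix $\delta>0$. Along a subsequence, each of our one-variable sequences $\varphi$ has a finite decomposition
\[
\varphi(t)=\sum_ma_m(t)e^{\mathrm i\omega_mt}+\mathrm{rem}(t),\qquad\limsup\|\widehat{\mathrm{rem}}\|_\infty\le\delta .
\]
Here $|\omega_m|\to\infty$, $|\omega_m-\omega_{m'}|\to\infty$ for $m\ne m'$, and the fixed function $a_m$ is the weak limit of $\varphi e^{-\mathrm i\omega_mt}$. To see this, suppose that the transform of the current remainder exceeds $\delta$ in modulus at frequencies $\omega$. These diverge from zero and from the earlier frequencies, because the remainder is weakly null, also after demodulation by any earlier frequency. The new weak limit $a$ satisfies $|\int a|\ge\delta$. Subtracting $ae^{\mathrm i\omega t}$ lowers the limiting squared $L^2$ norm by $\|a\|_2^2$. Since the supports are bounded, the process stops. Expanding the weak limit of $|\mathrm{rem}|^2\ge0$ also gives
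\begin{equation}\label{eq:bessel}
\sum_m|a_m(t)|^2\le|\varphi|_2^2\qquad\text{for almost every }t .
\end{equation}

Replace $\mathbf 1_{Q_0}$ in the triple correlations by a smooth cutoff $0\le\vartheta\le\mathbf 1_{Q_0}$. Integrate first along $e_i$, and expand the resulting planar cutoff in plane waves. For each plane wave, the correlation of three functions $\varphi,\varphi',\varphi''$ of distinct variables is an integral over a line of the product of their Fourier transforms. The correlation is therefore at most $C_{\vartheta,\D}\|\widehat\varphi\|_\infty\|\varphi'\|_2\|\varphi''\|_2$. So the remainders contribute $O_{\vartheta,\D}(\delta)$.

Pass to a subsequence along which the total frequency of each triple of modes is either bounded or divergent. Divergent triples contribute nothing, by the Riemann--Lebesgue lemma. The others resonate, and each contributes at most the integral over $Q_0$ of the modulus of the product of its amplitudes. Apply \eqref{eq:res} and \eqref{eq:bessel} at each point of $Q_0$. Finally let $\delta\to0$ and then $\vartheta\uparrow\mathbf 1_{Q_0}$.
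\end{proof}

\begin{lemma}[Local inequality]\label{lem:local}
Let $m_i\ge0$ be $i$-invariant. For $j\ne i$, let $g_{ij}\ge0$ be $(i,j)$-invariant and homogeneous, with
\begin{equation}\label{eq:proj}
\av{m_i\varphi}=\av{g_{ij}\varphi}\qquad\text{for every $j$-invariant }\varphi .
\end{equation}
Put $\sigma=|\sum_i\tilde m_i|_2$. Suppose that the $x_i$ are lacunary, or that they are planar and generic and $\sigma=0$. Then
\[
\sum_i|m_i|_2^2\le C_*\Bigl(\sum_i\av{m_i}^2+\sigma^2\Bigr),
\]
where $C_*$ depends only on $d$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $d$. Put
\[
w_i=\av{m_i}=\av{g_{ij}},\qquad W=\sum_i|\tilde m_i|_2^2,\qquad
h_{ij}=(w_i-g_{ij})_+,\qquad B_i=\sum_{j\ne i}|h_{ij}|_2^2 .
\]
Nonnegativity gives $0\le h_{ij}\le w_i$.

By \eqref{eq:proj}, $\sum_j|\tilde g_{ij}|_2^2=\av{\tilde m_i\sum_j\tilde g_{ij}}$. Lemma~\ref{lem:lp} with $p=2$, or the orthogonality in Lemma~\ref{lem:triple}, then gives $\sum_j|\tilde g_{ij}|_2^2\le C|\tilde m_i|_2^2$. Two applications of \eqref{eq:proj} give $\av{\tilde m_i\tilde m_j}=\av{\tilde g_{ij}\tilde g_{ji}}$. Since $h_{ij}$ is the negative part of $\tilde g_{ij}$,
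\begin{equation}\label{eq:W}
W=\sigma^2-\sum_{i\ne j}\av{\tilde g_{ij}\tilde g_{ji}}
\le\sigma^2+2\sum_{i\ne j}\av{h_{ij}|\tilde g_{ji}|}
\le\sigma^2+C\Bigl(W\sum_iB_i\Bigr)^{1/2}.
\end{equation}
Thus $W\le2\sigma^2+C\sum_iB_i$. We will prove that
\begin{equation}\label{eq:key}
B_i\le Cw_i|m_i|_2 .
\end{equation}
Then $V=\sum_i|m_i|_2^2=W+\sum_iw_i^2$ satisfies $V\le\sum_iw_i^2+2\sigma^2+C(V\sum_iw_i^2)^{1/2}$, which implies the lemma.

Fix $i$ and let $F=\sum_j\tilde h_{ij}$. By \eqref{eq:proj}, $B_i=-\av{m_iF}$.

\emph{Lacunary case.} If $B_i\le w_i^2$, then \eqref{eq:key} holds, so assume otherwise. Lemma~\ref{lem:lp} with $p=2$, applied to the $h_{ij}^2$, gives
\[
\Bigl|\sum_jh_{ij}^2\Bigr|_2\le B_i+C\Bigl(\sum_j\av{h_{ij}^4}\Bigr)^{1/2}\le B_i+Cw_i\sqrt{B_i}\le CB_i .
\]
Since $\sum_j\tilde h_{ij}^2\le2\sum_jh_{ij}^2+2B_i$, the case $p=4$ gives $|F|_4\le C\sqrt{B_i}$. H\"older's inequality yields $B_i\le C|m_i|_{4/3}\sqrt{B_i}$. As $|m_i|_{4/3}^2\le w_i|m_i|_2$, this proves \eqref{eq:key}.

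\emph{Generic planar case.} For fixed $i$, the $\tilde g_{ij}$ are orthogonal. The identity in \eqref{eq:W}, with $\sigma=0$, gives $W\le\sum_{i\ne j}|\tilde g_{ij}|_2^2$. Therefore
\[
\sum_i\Bigl|\tilde m_i-\sum_j\tilde g_{ij}\Bigr|_2^2=W-\sum_{i\ne j}|\tilde g_{ij}|_2^2=0 .
\]
We may thus replace $m_i$ by $w_i+\sum_j\tilde g_{ij}$ in $\av{m_iF^2}$ and expand. The constant $w_i$ contributes at most $w_iB_i$. Terms with exactly two equal summation indices vanish, by the first assertion of Lemma~\ref{lem:triple}. For three equal indices,
\[
\av{\tilde g_{ij}\tilde h_{ij}^2}=-\av{h_{ij}^3}+2\av{h_{ij}}\av{h_{ij}^2}\le2w_i\av{h_{ij}^2}.
\]
By Lemma~\ref{lem:triple}, the terms with distinct indices contribute at most $C|\tilde m_i|_2B_i$. Cauchy--Schwarz with weight $m_i$ now gives
\[
B_i^2=\av{m_iF}^2\le w_i\av{m_iF^2}\le w_i\bigl(3w_i+C|m_i|_2\bigr)B_i,
\]
which proves \eqref{eq:key}.
\end{proof}

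\begin{proof}[Proof of Proposition~\ref{prop:rh}]
Normalize so that $m_i\le1$. We use the following pigeonhole principle twice. Suppose that uniformly bounded monotone functions are defined on intervals of scales whose endpoint ratio tends to infinity. Then there are subintervals, also with ratio tending to infinity, on which their oscillation tends to zero. To see this, divide each interval into a slowly growing number of pieces of equal ratio.

Choose $L\to0$ with $L/\ell_0\to\infty$ and $L\|e_i\cdot\nabla m_i\|_2\to0$. Let $P_j^Rf=\E f(\cdot+RZe_j)$, where $Z$ is a standard normal variable. Its Fourier multiplier is positive and decreasing in $R$. Thus, for $R\le R'$,
\[
\|P_j^Rf-P_j^{R'}f\|_2^2\le\|P_j^Rf\|_2^2-\|P_j^{R'}f\|_2^2 .
\]
Apply the principle to $R\mapsto\sum_{i\ne j}\|P_j^Rm_i\|_2^2$ on $[\ell_0,L]$, obtaining a subinterval $[R,R']$. Put $g_{ij}=P_j^Rm_i$. Since $\|m_i-P_i^{R'}m_i\|_2\le R'\|e_i\cdot\nabla m_i\|_2$,
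\begin{equation}\label{eq:e1}
\|m_i-P_i^{R'}m_i\|_2\to0,\qquad\|g_{ij}-P_i^{R'}P_j^{R'}m_i\|_2\to0 .
\end{equation}
Next apply the principle to $\ell\mapsto\sum_{i\ne j}\sum_{p\ge1}2^{-p}\|E_\ell(g_{ij}^p)\|_2^2$, on the middle third of $[R,R']$ in logarithmic scale. We obtain dyadic scales $R\ll\ell'\ll\ell\ll R'$ with
\begin{equation}\label{eq:e2}
\sum_{i\ne j}\sum_{p\ge1}2^{-p}\|E_{\ell'}(g_{ij}^p)-E_\ell(g_{ij}^p)\|_2^2\to0 .
\end{equation}

The inequality to be proved is a sum over the dyadic cubes $Q$ of side $\ell$ that meet the supports. Their total volume is bounded, as are all the integrands. Suppose that it fails by a fixed amount along a subsequence. Then its volume-normalized version fails by a fixed amount on cubes whose total volume is bounded below. By Markov's inequality, we can select one such cube for each term of the sequence so that the normalized errors in \eqref{eq:e1} and \eqref{eq:e2} on it tend to zero. Rescale these cubes to $Q_0$. We check the hypotheses of Lemma~\ref{lem:local}.

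The derivative of $P_j^{R'}f$ along $e_j$ is $O(\|f\|_\infty/R')$, and $\ell/R'\to0$. So \eqref{eq:e1} makes $m_i$ an $i$-invariant sequence and $g_{ij}$ an $(i,j)$-invariant one. Since $\ell'/\ell\to0$, \eqref{eq:e2} makes all powers of $g_{ij}$ converge weakly to constants along a subsequence. Polynomial approximation then gives homogeneity. If $\varphi$ is bounded and constant along $e_j$, then $\|P_j^R(\varphi\mathbf 1_Q)-\varphi\mathbf 1_Q\|_1=O(R/\ell)|Q|$, and the symmetry of $P_j^R$ gives \eqref{eq:proj}. In case (G), $\sigma=0$ because $\sum_im_i$ is uniformly Lipschitz and $\ell\to0$. Lemma~\ref{lem:local} now contradicts the choice of cubes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We prove a local form that also covers clusters.

\begin{lemma}\label{lem:cluster}
Let $A\subset[N]$ index a lacunary set, or let $A=[N]$ with $\D$ planar and generic. Suppose that at some point $(s,y)$ with $s\ge0$,
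\[
\max_{i\in A}\rho_i<\delta\rho,\qquad\sum_{i\notin A}\rho_i<\delta\rho .
\]
If $K\ge0$ is an integer with $(2C_*)^K\delta<1-\delta$, then $\kappa_-(\D)\ge K+1$.
\end{lemma}

\begin{proof}
Choose $0\le\zeta\in C_c^\infty((0,\infty)\times\R^d)$, supported where both inequalities hold, with $\iint\zeta^2\rho^2=1$. Suppose that $\kappa_-<K+1$. Then there are $a\in(0,1)$ and a sequence of $\eps$-straight samplers with $\eps\to0$ and $\eps^{(K+1)a}J(r)\to0$. Let $\phi_\lambda$ be an even, nonnegative, compactly supported mollifier in the variable $y$ only. For $0\le k\le K$ put
\[
n_i=\zeta\chi_i\rho,\qquad\lambda_k=\eps^{(k+1)a},\qquad m_i^k=\phi_{\lambda_k}*n_i,\qquad
V_k=\limsup\sum_{i\in A}\|m_i^k\|_2^2 .
\]
Constants $C$ in this proof may depend on $\D$ and $\zeta$.

\emph{The coarsest scale.} Let $f=n_i-\zeta\rho_i$. Then
\[
\|\phi_{\lambda_0}*f\|_2^2=\iint(\chi_i\rho-\rho_i)\,\zeta\,(\phi_{\lambda_0}*\phi_{\lambda_0}*f).
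\]
The test function is bounded and has spatial Lipschitz constant $O(1/\lambda_0)=o(1/\eps)$. By Proposition~\ref{prop:mix}, $m_i^0\to\zeta\rho_i$ in $L^2$. Hence
\begin{equation}\label{eq:V0}
V_0=\iint\zeta^2\sum_{i\in A}\rho_i^2\le\delta .
\end{equation}

\emph{The finest scale.} Choose bounded Lipschitz functions $\theta_i$ on $\R^d$ with $\theta_i(x_j)=\mathbf 1_{\{i=j\}}$. By \eqref{eq:chi}, $n_i-\zeta\rho\,\theta_i(b)\to0$ in $L^2$. By \eqref{eq:jac}, the spatial gradient of $\zeta\rho\,\theta_i(b)$ has $L^1$ norm at most $C(1+J(r))=o(1/\lambda_K)$. Mollifying this bounded function at scale $\lambda_K$ therefore changes it by $o(1)$ in $L^2$. Thus $m_i^K-n_i\to0$ in $L^2$. Using $\chi_i^2=\chi_i$ and Proposition~\ref{prop:mix},
\begin{equation}\label{eq:VK}
V_K=\iint\zeta^2\rho\sum_{i\in A}\rho_i\ge1-\delta .
\end{equation}

\emph{Consecutive scales.} By \eqref{eq:chi},
\[
e_i\cdot\nabla n_i=\nabla_y\cdot\bigl(n_i(x_i-b)\bigr)+\chi_i\rho\,(\partial_s+b\cdot\nabla_y)\zeta,
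\]
so $\|e_i\cdot\nabla m_i^k\|_2\le C(\eps/\lambda_k+1)$. For $k\ge1$, the product of this bound with $\lambda_{k-1}$ tends to zero. Also, $\sum_{i=1}^Nm_i^k=\phi_{\lambda_k}*(\zeta\rho)$ is uniformly Lipschitz. So Proposition~\ref{prop:rh} applies to the $m_i^k$, with $\ell_0=\lambda_{k-1}$.

For the resulting scale $\ell$, we have $E_\ell(m_i^k-m_i^{k-1})=O(\lambda_{k-1}/\ell)\to0$ uniformly. Hence $\|E_\ell m_i^k\|_2\le\|m_i^{k-1}\|_2+o(1)$. Moreover,
\[
\limsup\Bigl\|(1-E_\ell)\sum_{i\in A}m_i^k\Bigr\|_2^2
\le\lim\Bigl\|\sum_{i\notin A}n_i\Bigr\|_2^2=\iint\zeta^2\rho\sum_{i\notin A}\rho_i\le\delta .
\]
It follows that $V_k\le C_*(V_{k-1}+\delta)$. Together with \eqref{eq:V0}, this gives $V_K\le(2C_*)^K\delta$, contradicting \eqref{eq:VK}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), suppose that $\kappa_-<1$. Run the preceding proof with $A=[N]$, $K=0$ and any normalized $\zeta$. Proposition~\ref{prop:rh} is not needed. The identity in \eqref{eq:V0} gives $V_0<1$, since $N\ge2$, while the identity in \eqref{eq:VK} gives $V_0=1$.

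For (b) and (c), all the ratios $\rho_i/\rho$ equal $1/N$ at $s=0$. For $N\ge5$, apply Lemma~\ref{lem:cluster} with $A=[N]$, $\delta=2/N$ and the largest permitted $K$. This gives
\[
\kappa_-(\D)\ge\frac{\log(N/2-1)}{\log(2C_*)}.
\]
Part (a) covers $N\le4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

Put $a=N^{-1/d}$ and $n=\lfloor\sqrt{\log N}/(2d)\rfloor$. Constants $c,C$ may depend on the density and on $d$. Inside the ball on which the density is bounded above and below, choose $cN$ disjoint balls of radius $a$. In each, place a copy of the first $n$ boxes in the definition of lacunarity, with origin at the center, scaled by $a/(\sqrt d\,2^{nd+1}\log N)$. The boxes are disjoint and lie within distance $a/\log N$ of the center. Each has volume at least $c\,2^{-nd^2}(\log N)^{-d}/N$.

Call a ball \emph{good} if each of its boxes contains exactly one data point and the rest of the ball contains none. For a Poisson sample of mean size $N$, the balls are good independently. For large $N$, each is good with probability at least
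\[
c\,\bigl(c\,2^{-nd^2}(\log N)^{-d}\bigr)^n\ge N^{-1/2}.
\]
The Poisson sample has size exactly $N$ with probability at least $c/\sqrt N$. So an i.i.d.\ sample of size $N$ has no good ball with probability at most $C\sqrt Ne^{-c\sqrt N}$. By Borel--Cantelli, almost surely there is a good ball for all large $N$.

Let $x_*$ be its center and let $A$ index its $n$ points, which form a lacunary set. At $s=(\log N)/a$ and $y=sx_*$, the numbers $\rho_i$ are proportional to $\exp(-s^2|x_i-x_*|^2/2)$. This lies in $[e^{-1/2},1]$ for $i\in A$, and is at most $e^{-(\log N)^2/2}$ for $i\notin A$. For large $N$, Lemma~\ref{lem:cluster} therefore applies with $\delta=2/n$, and
\[
\kappa_-(\{x_1,\dots,x_N\})\ge\frac{\log(n/2-1)}{\log(2C_*)}\ge c_d\log\log N .
\]
This completes the proof. \qed

\end{document}
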